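# Global desynchronization of phase oscillators by a scalar linear feedback, and its failure at strong coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common input proportional to the mean field can stabilize the asynchronous state of coupled oscillators. Phase diagrams for this control are known on the Ott–Antonsen manifold of a Lorentzian population. We ask whether one such feedback can desynchronize every population from every initial state. For the Sakaguchi–Kuramoto model with sinusoidal phase sensitivity and positive natural frequencies, the answer depends on the ratio of the coupling strength $K$ to the harmonic mean frequency $\omega_H$. If $K<\omega_H/12$, one explicit feedback drives the order parameter to zero from every initial density of finite entropy, whatever the frequency distribution. For $N$ oscillators, it makes the long-time mean square of the order parameter $O(1/N)$ for almost all initial phases. If $K/\omega_H$ exceeds a constant that depends on the phase lag (12 suffices at zero lag), then no feedback strength and phase offset desynchronize even identical oscillators from all smooth initial densities. Every feedback that avoids oscillation death then leaves unstable an incoherent state that lies off the Ott–Antonsen manifold.

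## I. Introduction

Unwanted collective rhythms can often be acted upon only through a single signal that reaches all the oscillators at once. Feeding the measured mean field back through this channel is a well-studied way to suppress them [1–3]. The design usually rests on linear stability, averaging, or a low-dimensional reduction.

Ozawa and Kori [4] analyzed the Sakaguchi–Kuramoto model [5] under a linear feedback of this kind. With Lorentzian frequencies and the Ott–Antonsen ansatz [6], they located the asynchronous, synchronously oscillating, and oscillation-death states in the plane of the feedback parameters. Because the asynchronous state can coexist with oscillation death, they recommended steering the system through the region where it is monostable. Closely related equations arise for symmetry-breaking and matrix couplings [7,8].

Monostability in such a diagram concerns one frequency distribution and a two-dimensional family of states. A controller, however, is switched on when the population is far from incoherence, and its user rarely knows the distribution of the phases or of the frequencies. The rigorous results known to us do not cover this situation. Franci et al. [9] treat a scalar feedback, but their notion of desynchronization is the drift of phase differences rather than the decay of the mean field. The population-level feedback of Ref. [10] is designed for uncoupled identical oscillators. The recent controllers of Yang et al. [11] use inputs that depend on the individual phases, and they require a phase sensitivity that never vanishes.

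Here we ask whether a single feedback of the form in Ref. [4] can desynchronize every population from every initial state. For positive natural frequencies with harmonic mean $\omega_H$, we prove the following.

1. It can if $K<\omega_H/12$, for all initial densities of finite entropy. A corresponding bound holds for every finite $N$ and almost all initial phases. The required feedback strength is determined to leading order in $K/\omega_H$.
2. The harmonic mean also fixes a boundary of linear stability of the uniform state, exactly and for every frequency distribution.
3. It cannot if $K/\omega_H$ is large, and identical oscillators already provide a counterexample. The failure includes parameters at which every Ott–Antonsen density is desynchronized.

The first result combines an entropy balance, known for the Kuramoto model without feedback [12,13], with a small-gain estimate for the negative-frequency part of the mean field. The third rests on a parametric instability, which we detect with Markov's inequality for polynomials.

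## II. Model

We study the model of Ref. [4],

$$\dot\theta_j=\omega_j+KR\sin(\Theta-\theta_j+\beta)+ER\cos(\Theta-\delta)\sin\theta_j,\qquad j=1,\dots,N. \tag{1}$$

Here $r=Re^{i\Theta}$ is the population average of $z=e^{i\theta}$. The coupling has strength $K>0$ and phase lag $|\beta|<\pi/2$. The feedback has strength $E\ge0$ and phase offset $\delta$. We write $r_2$ for the average of $z^2$.

After $(\delta+\pi)/2$ is subtracted from all phases, Eq. (1) becomes $\dot\theta=\omega+2\,\mathrm{Im}(H\bar z)$, or

$$\dot z=i\omega z+H-\bar Hz^2,\qquad H=Ar+c\bar r, \tag{2}$$

where $A=a+ib$ and

$$a=\frac K2\cos\beta-\frac E4\cos\delta,\qquad b=\frac K2\sin\beta+\frac E4\sin\delta,\qquad c=\frac E4 . \tag{3}$$

We put $L=|A|+c$, so that $|H|\le LR$.

The frequency distribution $g$ may be any probability measure; for finite $N$ it is the empirical one. Except in Sec. V, we assume that it is concentrated on $(0,\infty)$ and that

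$$\frac1{\omega_H}:=\int\frac{dg(\omega)}{\omega}<\infty . \tag{4}$$

In the continuum model, the oscillators of frequency $\omega$ have a phase density $\rho(\theta,\omega,t)$ that is transported by Eq. (2). Its entropy relative to the uniform state is

$$S(t)=\iint\rho\log(2\pi\rho)\,d\theta\,dg(\omega)\ \ge0 . \tag{5}$$

We say that a feedback *globally desynchronizes* a population if $R(t)\to0$ whenever $S(0)<\infty$. This includes all bounded initial densities, however concentrated. Some restriction is unavoidable, since identical oscillators with equal phases never separate.

## III. Effect of feedback on arbitrary initial states

### A. Global desynchronization at weak coupling

**Theorem 1.** *Suppose that*

$$\mu:=\frac{E\cos\delta-2K\cos\beta}{4}-\frac{EL}{\omega_H}>0, \tag{6}$$

*and put $C=E^2/(2\pi\mu\omega_H)$.*

*(i) In the continuum model, if $S(0)<\infty$, then $R(t)\to0$ and*

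$$\mu\int_0^\infty R^2\,dt\le S(0)+C . \tag{7}$$

*(ii) For $N$ oscillators and any $T,x>0$, the inequality*

$$\mu\int_0^TR^2\,dt\le C+x+\frac{ET}{N} \tag{8}$$

*holds outside a set of initial phases of normalized Lebesgue measure at most $e^{-Nx}$. For almost all initial phases,*

$$\limsup_{T\to\infty}\frac1T\int_0^TR^2\,dt\le\frac{E}{\mu N}. \tag{9}$$

*(iii) For $N\ge2$ identical oscillators with distinct initial phases, $R(t)\to0$.*

All three parts follow from bounds on

$$\Sigma(T)=\int_0^T\mathrm{Re}(H\bar r)\,dt=\int_0^T\left(aR^2+c\,\mathrm{Re}\,r^2\right)dt . \tag{10}$$

When $a<0$, Eq. (3) gives $c>|a|$, so the integrand is an indefinite form in $r$. No choice of the feedback therefore makes it negative pointwise. However, $\int r^2dt$ pairs the positive frequencies of $r$ with its negative frequencies, and oscillators that turn forward produce little of the latter.

**Lemma 1.** *If $\mu>0$, then every solution of the finite or continuum model satisfies*

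$$\mu\int_0^TR^2\,dt\le-2\Sigma(T)+C\qquad\text{for all }T>0. \tag{11}$$

*Proof.* For a function $f$ on $[0,T]$, let $\|f\|$ be its $L^2$ norm, and define

$$\hat f(\nu)=\int_0^Tf(t)e^{-i\nu t}dt,\qquad \|f\|_-^2=\frac1{2\pi}\int_{-\infty}^0|\hat f(\nu)|^2d\nu .$$

By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\left|\int_0^Tr^2dt\right|=\frac1\pi\left|\int_0^\infty\hat r(\nu)\hat r(-\nu)\,d\nu\right|\le2\|r\|\,\|r\|_- .$$

Each oscillator obeys $\dot z=i\omega z+\xi$, where $\xi=H-\bar Hz^2$ satisfies $|\xi|\le2LR$. Integration by parts gives

$$\hat z(\nu)=\frac{\hat\xi(\nu)+z(0)-z(T)e^{-i\nu T}}{i(\nu-\omega)} .$$

For $\nu<0$ the denominator has modulus $\omega+|\nu|$. Hence $\|z\|_-\le2L\|r\|/\omega+\sqrt{2/(\pi\omega)}$. We average over the population with Minkowski's inequality and use $\int\omega^{-1/2}dg\le\omega_H^{-1/2}$ to obtain

$$\|r\|_-\le\frac{2L}{\omega_H}\|r\|+Q,\qquad Q=\sqrt{\frac2{\pi\omega_H}} . \tag{12}$$

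Consequently,

$$\Sigma\le a\|r\|^2+2c\|r\|\,\|r\|_-\le-\mu\|r\|^2+\frac{EQ}2\|r\|\le-\frac\mu2\|r\|^2+\frac{E^2Q^2}{8\mu},$$

which is Eq. (11). ∎

*Proof of Theorem 1.* In each case we bound $-2\Sigma$ from above.

(i) Along a characteristic, $\frac{d}{dt}\log\rho=-\partial_\theta\dot\theta=2\,\mathrm{Re}(H\bar z)$. Averaging gives the entropy balance $S(T)-S(0)=2\Sigma(T)$, as in Refs. [12,13]. Since $S(T)\ge0$, Eq. (7) follows. Moreover,

$$|r(t')-r(t)|\le\int\min\{2,(\omega+2L)|t'-t|\}\,dg(\omega),$$

so $R$ is uniformly continuous. Being square integrable, it tends to zero.

(ii) We use phase-space volume in place of entropy (see Ref. [14] for volume arguments in the Kuramoto model). Direct differentiation and $a\ge-c$ give

$$\sum_j\frac{\partial\dot\theta_j}{\partial\theta_j}=-2N\,\mathrm{Re}(H\bar r)+2a-2c\,\mathrm{Re}\,r_2\ \ge\ -2N\,\mathrm{Re}(H\bar r)-E .$$

The time-$T$ map is a diffeomorphism of the torus, so its Jacobian has mean one. The mean of $\exp[-2N\Sigma(T)-ET]$ over initial phases is therefore at most one. Thus $-2\Sigma(T)\le x+ET/N$ outside a set of measure at most $e^{-Nx}$, which proves Eq. (8). Taking $x=\sqrt T$ for integer $T$ and applying the Borel–Cantelli lemma proves Eq. (9).

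(iii) For equal frequencies, Eq. (2) gives $\frac d{dt}\log|z_j-z_k|=-\mathrm{Re}[\bar H(z_j+z_k)]$, an identity that underlies the Watanabe–Strogatz theory [15]. Its average over pairs is $-2\,\mathrm{Re}(H\bar r)$. Since $|z_j-z_k|\le2$, the quantity $-2\Sigma(T)$ is at most the average of $\log(2/|z_j(0)-z_k(0)|)$. We conclude as in (i). ∎

### B. Linear stability of the uniform state

The harmonic mean is not an artifact of the estimate above. The following statement is proved in Appendix A.

**Proposition 1.** *Linearize the continuum model at $\rho=1/2\pi$. If $|A+i\omega_H|<c$, there is a positive eigenvalue. If $|A+i\omega_H|\ge c$, $a\le0$, and $b\ge-\omega_H$, there is no eigenvalue with positive real part.*

The curve $|A+i\omega_H|=c$ is the pitchfork curve of Ref. [4] for identical oscillators of frequency $\omega_H$. It thus applies to every population with that harmonic mean.

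The stability conditions can be met at any coupling strength with $\omega_H+\frac K2\sin\beta>0$. Indeed, fix $E\cos\delta>2K\cos\beta$ and let $\delta\uparrow\pi/2$. Then $a<0$ and $b-c\to\frac K2\sin\beta$. The obstruction in the next subsection therefore does not come from the uniform state.

### C. Failure at strong coupling

**Theorem 2.** *For each $|\beta|<\pi/2$ there is a constant $K^*(\beta)$ with the following property, and one may take $K^*(0)=12$. Let all oscillators have the frequency $\omega>0$, and let $K\ge K^*(\beta)\,\omega$. Then for every $E\ge0$ and every $\delta$, there is an $\epsilon>0$ such that $\limsup_{t\to\infty}R(t)\ge\epsilon$*

*(i) for some smooth, strictly positive initial density, and*

*(ii) for a set of initial phases of positive measure, for every sufficiently large $N$.*

We rescale time so that $\omega=1$. Averaging Eq. (2) gives

$$\dot r=ir+H-\bar Hr_2 . \tag{13}$$

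The Ott–Antonsen manifold consists of the Poisson kernels, for which $r_2=r^2$. Its only incoherent state is the uniform one. In the full model, every distribution with $r=0$ rotates rigidly, and after a shift of time it has $r_2=\kappa e^{2it}$ with $\kappa\in[-1,1]$.

Linearizing Eq. (13) at such a state, with $r=e^{it}\zeta$, gives $\dot\zeta=h-\kappa\bar h$, where $h=A\zeta+ce^{-2it}\bar\zeta$. In terms of $\zeta=p+iq$ and $\phi=2t$,

$$\frac{d}{d\phi}\begin{pmatrix}p\\q\end{pmatrix}=\frac12\begin{pmatrix}1-\kappa&0\\0&1+\kappa\end{pmatrix}\begin{pmatrix}a+c\cos\phi&-b-c\sin\phi\\b-c\sin\phi&a-c\cos\phi\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix}. \tag{14}$$

Let $\Phi(\kappa)$ be the monodromy matrix over $0\le\phi\le2\pi$. Its determinant is $e^{2\pi a}$. For $-c<a\le0$, define

$$u_0=\arccos\frac{|a|}{c},\qquad s=c\sin u_0=\sqrt{c^2-a^2},\qquad W=s-|a|u_0,\qquad m=|b|+c . \tag{15}$$

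At $\kappa=-1$ the population forms two antipodal clusters, and a perturbation is amplified by $e^{2W}$ during part of each period before it is damped again. The next lemma shows that a large amplification forces an instability at some $\kappa$.

**Lemma 2.** *Suppose that $-c<a\le0$, $c\ge1$, $|b+\frac12|\ge s$, and*

$$e^{W/2}\ge56\,m\,c^{3/2}. \tag{16}$$

*Then $|\mathrm{Tr}\,\Phi(\kappa)|>2$ for some $\kappa\in[-1,1]$.*

**Lemma 3.** *If $\Phi(\kappa)$ has an eigenvalue of modulus greater than one for some $\kappa\in[-1,1]$, then conclusions (i) and (ii) of Theorem 2 hold.*

These lemmas are proved in Appendices B and C.

*Proof of Theorem 2.* We divide the feedback parameters into three cases.

*Case 1: $a>0$.* Here $\det\Phi>1$, and Lemma 3 applies. No condition on $K$ is needed.

*Case 2: $a\le0$ and $a^2+(b+\frac12)^2<c^2$.* Choose $\theta^*$ with $c\sin2\theta^*=b+\frac12$ and $c\cos2\theta^*>|a|$. The state $\theta_j\equiv\theta^*$ is a fixed point. Its Jacobian has the eigenvalue $-4c\cos2\theta^*$ along the diagonal and the eigenvalue $-2(a+c\cos2\theta^*)$ with multiplicity $N-1$. Both are negative, so $R\to1$ from an open set of initial phases.

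The same two numbers are the eigenvalues of Eq. (13) with $r_2=r^2$ at $r=e^{i\theta^*}$. Hence $R\to1$ also from sufficiently concentrated Poisson kernels centered at $\theta^*$. This is oscillation death.

*Case 3: $a\le0$ and $a^2+(b+\frac12)^2\ge c^2$.* Put

$$\Lambda=\frac K2\cos\beta,\qquad y=c\sin\delta,\qquad \ell=\frac{1+K\sin\beta}{K\cos\beta}.$$

By Eq. (3), $c\cos\delta=\Lambda+|a|$ and $b+\frac12=y+\Lambda\ell$. In particular, $c\ge\Lambda+|a|$ and $s^2=y^2+\Lambda^2+2\Lambda|a|$. The assumption $(b+\frac12)^2\ge s^2$ becomes

$$|a|\le\ell y+\frac\Lambda2(\ell^2-1). \tag{17}$$

Since $|y|\le s$ and $\Lambda\le s$, we obtain $\cot u_0=|a|/s\le|\ell|+\ell^2/2$. For $K\ge1$ we have $|\ell|\le2/\cos\beta$. Therefore $u_0$, and with it $W/c=\sin u_0-u_0\cos u_0$, has a positive lower bound that depends only on $\beta$. Also $m\le(2+1/\cos\beta)c$ and $c\ge\Lambda$. Thus $c\ge1$ and Eq. (16) hold once $K$ exceeds a constant depending only on $\beta$, and Lemmas 2 and 3 apply.

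For $\beta=0$, Eq. (17) reads $b\ge K|a|+(K^2-1)/4$, and $b\le c$. If $K\ge12$, then $c>35$, $|a|\le c/12$, and $m\le2c$. Since $W$ is the maximum of $au+c\sin u$ on $[0,\pi]$, we have $W\ge c-\pi|a|/2\ge0.86c$. Equation (16) now follows from

$$0.43c\ge\log112+\tfrac52\log c\qquad(c\ge35).$$

This inequality holds at $c=35$, where the two sides are $15.05$ and less than $13.7$, and its left side grows faster thereafter. ∎

## IV. Choice of the feedback parameters

A choice that requires no knowledge of $\beta$ or of the frequencies is $(E,\delta)=(4K,0)$. With $v=|A|/K=\sqrt{5/4-\cos\beta}\ge\frac12$, we have $L=K(1+v)$ and

$$-a-\frac L3=\frac K2\left(v-\frac12\right)\left(v-\frac16\right)\ge0 .$$

Hence, for $K<\omega_H/12$,

$$\mu\ge L\left(\frac13-\frac{4K}{\omega_H}\right)\ge\frac K2\left(1-\frac{12K}{\omega_H}\right)>0 . \tag{18}$$

**Corollary.** *The feedback $(E,\delta)=(4K,0)$ globally desynchronizes every population with positive frequencies and $\omega_H>12K$. If $\omega_H\ge24K$, the bound in Eq. (9) is at most $16/N$.*

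Conversely, for $\beta=0$, Proposition 1 shows that this feedback leaves the uniform state unstable in every population with $\omega_H<\sqrt3K/2$, however large its mean or median frequency.

Next, let $E_*$ be the infimum of the strengths at which some offset $\delta$ globally desynchronizes all populations with harmonic mean $\omega_H$. For $K<\omega_H/20$,

$$2K\cos\beta\le E_*\le2K\cos\beta+\frac{40K^2}{\omega_H}. \tag{19}$$

The lower bound is Case 1 above. For the upper bound, take $\delta=0$ and $E\le4K$ in Eq. (6), and use $EL\le E(K+E)/2\le10K^2$. The leading term is the optimal strength found in Ref. [4] for local stability at zero frequency width. At weak coupling, the global guarantee thus costs no additional strength to leading order.

At strong coupling, the reduced and the full model disagree. Take identical oscillators with $\omega=1$ and $\beta=0$, and choose

$$E\cos\delta>2K,\qquad E(1-\sin\delta)<2 , \tag{20}$$

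which is possible for every $K$ with $\delta$ near $\pi/2$. Then $a<0$ and $-\frac12<b-c\le0$. On the Ott–Antonsen manifold,

$$\dot R=R(1-R^2)(a+c\cos2\Theta),\qquad\dot\Theta=1+(1+R^2)(b-c\sin2\Theta)\ge1+2(b-c)>0 .$$

Direct differentiation shows that

$$V=\frac{\frac12+R^2(b-c\sin2\Theta)}{(1-R^2)^2}>0\qquad\text{satisfies}\qquad\dot V=\frac{2aR^2\dot\Theta}{(1-R^2)^2}.$$

Hence $R$ is square integrable and tends to zero for every Poisson kernel. For $K\ge12$, Theorem 2 nevertheless provides smooth initial densities for which $R$ does not tend to zero.

## V. Robustness with respect to the frequency distribution

A Lorentzian population contains slow and backward-turning oscillators, so it violates the assumptions of Sec. II. A small fraction of such oscillators leaves only a small residual mean field.

Let $g$ be any distribution on the real line. Choose a set $\mathcal G\subset(0,\infty)$, put $\eta=1-g(\mathcal G)$, and restrict the integral in Eq. (4) to $\mathcal G$. The remaining oscillators satisfy the trivial bound $\|z\|_-\le\sqrt T$. Equation (12) therefore holds with $Q+\eta\sqrt T$ in place of $Q$, and the rest of the proof is unchanged. If $\mu>0$, we obtain

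$$\limsup_{T\to\infty}\frac1T\int_0^TR^2dt\le\frac E{\mu N}+\left(\frac{E\eta}{2\mu}\right)^2 \tag{21}$$

for almost all initial phases. In the continuum model with finite initial entropy, the first term is absent.

For a Lorentzian with center $1$ and width $\gamma$, the choice $\mathcal G=[\frac12,\infty)$ gives $\omega_H\ge\frac12$ and $\eta\le2\gamma/\pi$. For $K\le1/48$, the feedback $(4K,0)$ then limits the long-time root mean square of $R$ to $16\gamma/\pi$, from every density of finite entropy.

The failure in Theorem 2 survives a small frequency spread at least as a long transient. Give every frequency in the Lorentzian population the initial density of Theorem 2(i). Gronwall's inequality, applied to the oscillators with $|\omega-1|\le\sqrt\gamma$, shows that $r$ converges to its value for identical oscillators on bounded time intervals as $\gamma\to0$; the other oscillators have mass $O(\sqrt\gamma)$. The limiting $R$ is not square integrable. Hence $\int_0^\infty R^2dt\to\infty$ as $\gamma\to0$, although the initial entropy is fixed.

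## VI. Conclusion and discussion

For the model (1) with positive frequencies, one scalar linear feedback desynchronizes all populations from all densities of finite entropy when $K/\omega_H$ is small, and none does when it is large. In the first regime, the forward rotation of the oscillators compensates for having only one input. In the second, the feedback is too weak, or it stabilizes oscillation death, or it is parametrically destabilized by a second harmonic that it does not measure.

Several limitations remain. The constants $1/12$ and $12$ are not optimized, and we do not decide what happens between them. Theorem 2 bounds $\limsup R$ and does not identify the resulting motion. We also do not know whether the failure can be permanent for a continuous frequency distribution. Finally, Theorem 2 concerns the phase model itself, whose derivation from limit-cycle oscillators presupposes weak coupling. That weak-coupling regime is the one covered by Theorem 1.

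## Appendix A: Linear stability for an arbitrary frequency distribution

We prove Proposition 1. At the uniform state, the first moment of the oscillators of frequency $\omega$ obeys $\dot r_\omega=i\omega r_\omega+H$ to linear order, and the higher moments only rotate. For $\mathrm{Re}\,\lambda>0$, put

$$Z(\lambda)=\left[\int\frac{dg}{\lambda-i\omega}\right]^{-1},\qquad\tilde Z(\lambda)=\overline{Z(\bar\lambda)}=\left[\int\frac{dg}{\lambda+i\omega}\right]^{-1}.$$

Then $\lambda$ is an eigenvalue if and only if

$$(Z-A)(\tilde Z-\bar A)=c^2 . \tag{A1}$$

For real $\lambda$, the left side is $|Z-A|^2$. It tends to $|A+i\omega_H|^2$ as $\lambda\downarrow0$ and to infinity as $\lambda\to\infty$. This proves the first assertion.

For the second, we may assume $\mathrm{Im}\,\lambda\ge0$ by conjugation. We claim that

$$\mathrm{Im}\,\tilde Z\ge\omega_H,\qquad\mathrm{Re}\,Z\ge\mathrm{Re}\,\tilde Z>0 . \tag{A2}$$

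The number $i/(\lambda+i\omega)$ lies in the closed disk with diameter $[0,1/\omega]$. Its average $i/\tilde Z$ therefore lies in the disk with diameter $[0,1/\omega_H]$, which is the first claim.

If $g$ has finite support, the zeros of $1/Z$ interlace its poles, and partial fractions give

$$Z=\lambda-i\!\int\!\omega\,dg+\sum_k\frac{\alpha_k}{\lambda-it_k},\qquad\alpha_k>0,\quad t_k>0 .$$

Thus $\mathrm{Re}\,Z(\lambda)=\mathrm{Re}\,\lambda\,\big(1+\sum_k\alpha_k|\lambda-it_k|^{-2}\big)$. Since $|\lambda-it_k|\le|\bar\lambda-it_k|$, we get $\mathrm{Re}\,Z\ge\mathrm{Re}\,\tilde Z\ge\mathrm{Re}\,\lambda$. This extends to general $g$ by weak approximation, and Eq. (A2) is proved.

Under the hypotheses, $|\tilde Z-\bar A|^2>a^2+(\omega_H+b)^2\ge c^2$. Equation (A1) would then give

$$\mathrm{Re}\,Z+|a|=\frac{c^2}{|\tilde Z-\bar A|^2}\,(\mathrm{Re}\,\tilde Z+|a|)<\mathrm{Re}\,\tilde Z+|a|,$$

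contrary to Eq. (A2). ∎

## Appendix B: Parametric instability of the incoherent states

We prove Lemma 2. Let $\tau(\kappa)=\mathrm{Tr}\,\Phi(\kappa)$. We show that $\tau'(-1)$ is too large for $|\tau|$ to stay at most $2$ on $[-1,1]$. The hypotheses imply $e^W\ge56^2=3136$, and hence $m\ge c\ge s\ge W>8$.

**1. The derivative of the trace.** Put

$$U(u)=au+c\sin u,\qquad F(u)=(b-c\sin u)e^{U(u)},\qquad x=\frac{1+\kappa}2 .$$

Expand $\Phi$ in iterated integrals of the off-diagonal entries of Eq. (14). Only even orders contribute to the trace, and order $2k$ carries the factor $x^k$. Order zero gives $e^{2\pi a(1-x)}+e^{2\pi ax}$.

Order two consists of a transfer from $q$ to $p$ at a phase $u'$ and a transfer back at a phase $u$, where $0\le u\le2\pi$ and $u-2\pi\le u'\le u$. A negative $u'$ stands for the phase $u'+2\pi$; these terms come from the upper-left entry of $\Phi$. The weight is

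$$-x\,(b+c\sin u')(b-c\sin u)\,e^{U(u)-U(u')}+O(x^2).$$

Substituting $v=-u'$ and using that $U$ is odd, we find

$$-\tau'(-1)=\frac12\iint_{\mathcal D}F(u)F(v)\,du\,dv-\pi a\,(1-e^{2\pi a}), \tag{B1}$$

where $\mathcal D=\{0\le u\le2\pi,\ 0\le u+v\le2\pi\}$. The last term, including its sign, is nonnegative.

**2. Reduction to a square.** The domain $\mathcal D$ has area $4\pi^2$ and contains $[0,\pi]^2$. We claim that $U(u)+U(v)\le W$ on the rest of $\mathcal D$.

The function $U$ increases by $W$ on $[0,u_0]$, decreases on $[u_0,2\pi-u_0]$, and increases by $W$ on $[2\pi-u_0,2\pi]$. It vanishes at $0$ and is nonpositive on $[\pi,2\pi]$. If $v\ge0$, then one of $u,v$ lies in $[\pi,2\pi]$, and the claim follows. If $v<0$, then $U(u)+U(v)$ is the increment of $U$ over $[-v,u]\subset[0,2\pi]$. This increment is at most $W$ if the interval meets at most one of the two increasing ranges, and at most $U(2\pi)-U(0)\le0$ if it meets both.

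With $J=\int_0^\pi F\,du$ and $3\pi^2/2<15$, Eq. (B1) therefore gives

$$-\tau'(-1)\ge\tfrac12J^2-15m^2e^W . \tag{B2}$$

**3. A lower bound on $|J|$.** Since $U'(u_0)=0$ and $|U''|\le c$, we have $U(u_0-t)\ge W-ct^2/2$. Taking $t=u_0$ shows that $u_0\sqrt c\ge\sqrt{2W}>4$.

Suppose first that $b+\frac12\ge s$. The function $\varphi(u)=\cot\frac{u+u_0}2$ is smooth on $[0,\pi]$ and satisfies $U'\varphi=s-c\sin u$ and $\varphi'=-\frac12(1+\varphi^2)$. Hence

$$F=(\varphi e^U)'+\left(b+\tfrac12-s+\tfrac12\varphi^2\right)e^U .$$

The first term integrates to $-e^{\pi a}\tan\frac{u_0}2-\cot\frac{u_0}2\ge-2c/s$. The second term is nonnegative. Because $u_0\le\pi/2$, we have $\varphi(u_0-t)\ge\tan(t/2)\ge t/2$ for $0\le t\le u_0$. Therefore

$$J\ge\frac{e^W}8\int_0^{u_0}t^2e^{-ct^2/2}dt-\frac{2c}s\ge\frac{e^W}{8c^{3/2}}-\frac{2c}s ,$$

where we used $\int_0^4t^2e^{-t^2/2}dt>1$.

Suppose next that $b+\frac12\le-s$. Then $F\le-\frac12e^U$ on $[0,\pi]$, so

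$$|J|\ge\frac{e^W}2\int_0^{u_0}e^{-ct^2/2}dt\ge\frac{e^W}{2\sqrt c}\ge\frac{e^W}{8c^{3/2}} .$$

In both cases Eq. (16) gives $|J|\ge7me^{W/2}-2c/s\ge6me^{W/2}$. By Eq. (B2),

$$|\tau'(-1)|\ge3m^2e^W>9000\,m^2 . \tag{B3}$$

**4. An upper bound in the absence of instability.** The function $\tau$ is entire in $\kappa$. The second matrix in Eq. (14) has norm at most $L$, so $|\tau(\kappa)|\le2e^{\pi(1+|\kappa|)L}$.

Let $n=\lceil12L\rceil$. Since $8<L\le2m$, we have $96<n\le26m$, and $e^{5\pi L}\le4^n$. Cauchy's estimate on $|\kappa|=4$ bounds the Taylor coefficients of $\tau$ by $|\tau_k|\le2\cdot4^{n-k}$. On $[-1,1]$, the Taylor polynomial $P_n$ of degree $n$ therefore satisfies

$$|\tau-P_n|\le\tfrac23,\qquad|\tau'-P_n'|\le\tfrac23n+\tfrac89 .$$

Markov's inequality [16] states that $\max|P'|\le n^2\max|P|$ on $[-1,1]$ for every polynomial $P$ of degree at most $n$. If $|\tau|\le2$ on $[-1,1]$, it yields

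$$|\tau'(-1)|\le\tfrac83n^2+\tfrac23n+\tfrac89\le3n^2\le2028\,m^2,$$

contrary to Eq. (B3). ∎

## Appendix C: From linear instability to a persistent mean field

We prove Lemma 3. The point is that a trajectory cannot leave the unstable incoherent state and settle on a stable one, because $|\kappa|$ is fixed by the Watanabe–Strogatz constants of motion [15]. By continuity, we may assume that the unstable value $\kappa_*$ satisfies $0<|\kappa_*|<1$.

**1. Reduction.** Call a probability measure $\sigma$ on the unit circle *admissible* if $\int z\,d\sigma=0$ and $\kappa=\int z^2d\sigma$ lies in a small real interval around $\kappa_*$, to be fixed below. Put $M_w(z)=(z+w)/(1+\bar wz)$ for $|w|<1$.

Identical oscillators evolve by Möbius maps [17]. Substituting $z(t)=e^{i\psi}M_w(z_0)$ into Eq. (2), with $z_0$ distributed according to $\sigma$, gives

$$\dot w=(1-|w|^2)h,\qquad\dot\psi=1+2\,\mathrm{Im}(\bar wh),\qquad h=A\zeta+ce^{-2i\psi}\bar\zeta , \tag{C1}$$

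where $r=e^{i\psi}\zeta$ and

$$\zeta(w)=\int M_w\,d\sigma=w-\kappa\bar w+O(|w|^2).$$

On $|w|\le\frac12$, the derivatives of $\zeta$ of each order are bounded uniformly in $\sigma$.

**2. A small $R$ forces a small $w$.** For $|e|=1$ and $0\le t<1$,

$$\mathrm{Re}\left[\bar e\,M_{te}(z)\right]=\frac{\mathrm{Re}(\bar ez)+v}{1+v\,\mathrm{Re}(\bar ez)},\qquad v=\frac{2t}{1+t^2},$$

which is nondecreasing in $t$. Hence, if $|w|\ge t_0$ and $e=w/|w|$,

$$R\ge\mathrm{Re}[\bar e\,\zeta(t_0e)]\ge(1-|\kappa|)t_0-O(t_0^2). \tag{C2}$$

For each sufficiently small $t_0>0$, the right side is at least some $\epsilon>0$ that is independent of the admissible $\sigma$.

**3. Almost no orbit stays near $w=0$.** Equation (C1) is $\pi$-periodic in $\psi$. For small $|w|$ it defines a return map $P$ from $\psi=0$ to $\psi=\pi$, with $P(0)=0$ and second derivatives bounded uniformly in $\sigma$. The linear map $w\mapsto w-\kappa\bar w$ conjugates $DP(0)$ to $\Phi(\kappa)$.

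At $\kappa=\kappa_*$, the matrix $DP(0)$ has, in an adapted norm, a strictly invariant expanding cone around its unstable subspace. If both eigenvalues are unstable, the cone is the whole plane. Choose the interval of $\kappa$ and the radius $t_0$ so small that, on $|w|\le t_0$, the map $P$ keeps differences of points in this cone and expands them by a fixed factor. Two distinct points whose forward orbits stay in the disk then cannot differ by a vector in the cone. All such points therefore lie on a Lipschitz curve, which has zero area.

By Eq. (C2), a solution with $\limsup R<\epsilon$ eventually stays in $|w|<t_0$, and so it passes through this null subset of the section. The corresponding initial values $(\psi,w)$ form a null set. We conclude that, for every admissible $\sigma$, the image of $\sigma$ under Haar-almost every Möbius map has $\limsup R\ge\epsilon$.

**4. The continuum model.** The density

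$$\rho_*(\theta)=\frac{1-\kappa_*^2}{2\pi\,(1-2\kappa_*\cos2\theta+\kappa_*^2)}$$

is admissible, and all its Möbius images are smooth and strictly positive. This proves (i).

**5. Finite populations.** Let $\mathcal U_N$ be the set of configurations that are Möbius images of a configuration with admissible empirical measure. Let $\mathcal Z\subset\mathcal U_N$ be the subset with $\limsup R<\epsilon$.

By step 3, for each configuration, the Möbius maps that send it into $\mathcal Z$ form a Haar-null set. By Fubini's theorem, the preimage of $\mathcal Z$ under some Möbius map is Lebesgue-null. Hence $\mathcal Z$ is null.

Now draw $N$ phases independently from $\rho_*$. As $N\to\infty$, the empirical function $\zeta(w)$ converges almost surely to that of $\rho_*$, in $C^1$ on $|w|\le\frac12$. The limit has a nondegenerate zero at $w=0$. The empirical function therefore has a zero $w_N\to0$, and the second moment of the sample transformed by $M_{w_N}$ tends to $\kappa_*$. A small rotation makes this moment real.

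Thus the sample lies in $\mathcal U_N\setminus\mathcal Z$ with probability tending to one. This proves (ii), with $\epsilon$ independent of $N$. ∎
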